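# Between Markov and Semi-Markov Options: Timeouts, Interruptions, and the Price of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-Markov options were introduced so that an option could time out. Yet for a given starting state, every semi-Markov option has a Markov version that ends in the same places, collects the same expected rewards, and takes the same time on average. In this paper we ask how much longer the Markov version can run. The answers do not depend on the size of the environment, and their leading constants are exact. A timeout after $T$ steps becomes an exponential tail with time constant at most $eT$. For any history-dependent termination condition, the root-mean-square duration grows by a factor of at most $1+\sqrt2$. If the option uses its history to override a Markov option $m$ times, the worst-case time constant is $\big((3+2\sqrt2)m+O(1)\big)T$. We also bound every moment of the duration, up to a universal constant, and show that composing two Markov options removes the dependence on $m$.

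## 1. Forgetting

Consider someone who decides to look for a lost key for ten minutes and then give up. Without a watch, she can instead give up at random, with a probability that depends only on where she is standing. If these probabilities are chosen well, she visits each place as often as before on average, and she is as likely as before to end in each room. But she has lost the guarantee of being done in ten minutes. Could she occasionally be searching all day?

Sutton, Precup, and Singh (1998) drew this distinction in their theory of options. A *Markov* option consults only the current state, whereas a *semi-Markov* option may consult everything since its initiation. Their first reason for admitting the second kind was that a Markov option cannot time out. On the other hand, their intra-option learning methods apply only to the first kind. It is natural, then, to ask what is lost when a semi-Markov option is replaced by a Markov option with the same model.

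That a replacement exists is classical. The averaging argument goes back to Derman and Strauch (1966) and underlies the use of occupancy measures in control (e.g., Altman, 1999). For termination conditions, the replacement is the *local rule* of Lovász and Winkler (1995). These results concern expectations. Other stopping rules, which use a clock, are known to minimize the variance or the maximum of the duration (Rost, 1976; Lovász and Winkler, 1995).

It is also known that forgetting changes distributions. Laroche, Tachet des Combes, and Buckman (2022) note that a fixed duration can become geometric. Lazzati and Metelli (2025) show that Markov policies cannot match all return distributions. Pardo et al. (2018) describe how time limits look like random terminations to an agent without a clock. In the related setting of lifted Markov chains, discarding memory can square the mixing time (Chen, Lovász, and Pak, 1999; Diaconis, Holmes, and Neal, 2000).

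To our knowledge, the only general guarantee previously available for the duration of the replacement is the one implied by its mean, a tail of order $T/t$. We obtain exponential tails and determine their worst-case rates. Sections 3 and 4 treat options whose history affects only termination. Sections 5–7 allow it to affect the actions as well.

## 2. The Markov Version of an Option

We work in a finite MDP. At each time $t$, an option in state $s_t$ makes a *decision*, which is either an available action or `stop`. In a terminal state only `stop` is available. A semi-Markov option may base its decision on its history and on private randomness. A Markov option draws it from a distribution depending only on $s_t$. In a small departure from the original definition, we allow an option to stop at time 0.

The initial state has a fixed distribution $\nu$, which may be concentrated on one state. The *duration* $\tau$ of an option $o$ is the number of actions it takes, and we assume $E\tau<\infty$. Let $x(s,d)$ be the expected number of times that $o$ makes decision $d$ in state $s$, and let $n(s)=\sum_d x(s,d)$. Measures on states are row vectors, and $\|X\|_p=(E|X|^p)^{1/p}$.

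We call two options *equivalent* if they have the same $x$. This holds exactly when they have the same distribution of final states and the same expected reward for every reward function. In other words, their multi-time models agree at $\nu$ whatever the rewards are. A discount rate $\gamma<1$ is included by sending each action to a terminal state with probability $1-\gamma$. Durations are then measured in that episodic MDP.

The *Markov version* of $o$ makes decision $d$ in state $s$ with probability $x(s,d)/n(s)$. We denote its duration by $D$. Its transition matrix, on the states with $n(s)>0$, is

$$K(s,s')=\sum_{d\ne\texttt{stop}}\frac{x(s,d)}{n(s)}\Pr\{s'\mid s,d\}.$$

The following is the classical fact mentioned above.

**Theorem 1 (Markov Version)** *The Markov version of $o$ is equivalent to $o$. Every Markov option equivalent to $o$ agrees with it wherever $n(s)>0$.*

**Proof:** Counting arrivals under $o$ gives $n=\nu+nK$. From each visited state, $o$ eventually stops, using only decisions with $x(s,d)>0$. Hence the Markov version can reach a stop from each such state, and the spectral radius $\rho(K)$ is less than 1. Thus $n=\sum_t\nu K^t$, which is the vector of expected visits of the Markov version. Conversely, the decision probabilities of any Markov option are the ratios of its own expected counts. $\diamond$

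In particular $ED=E\tau$. We define the *time constant* of the Markov version by $\theta=1/\log(1/\rho(K))$, so that $\Pr\{D\ge t\}^{1/t}\to e^{-1/\theta}$. This is also the asymptotic rate at which iteration of its intra-option Bellman equations converges. By uniqueness, our lower bounds on $\theta$ apply to every equivalent Markov option.

## 3. Timeouts

Suppose that $o$ follows a Markov policy, with transition matrix $P$, and that only its termination depends on history. Write $y(s)=x(s,\texttt{stop})$ and $c(s)=n(s)-y(s)$. The Markov version follows the same policy and continues in $s$ with probability $b(s)=c(s)/(c(s)+y(s))$.

With a single state, a timeout after $T$ steps becomes a geometric duration with $\theta\approx T$. One might guess that this is the worst case, or else that larger environments can be arbitrarily worse. In fact they are worse by exactly a factor of $e$.

**Theorem 2 (Timeouts)**

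1. *If $o$ has a Markov policy and $\tau\le T$, then for every integer $t\geq0$,*
$$\Pr\{D\ge T+t\}\le \exp\left(-\frac{t}{eT}\right).$$
2. *For every $\epsilon>0$ and all sufficiently large $T$, there is an option that follows a Markov policy for exactly $T$ steps and has $\theta\ge(e-\epsilon)T$.*

**Proof of part 1:** We compare the Markov version with the one obtained from a "discount rate" greater than 1. Let $z=e^{1/T}$, and define

$$\tilde c(s)=\sum_t z^t\Pr\{s_t=s,\ \tau>t\},\qquad \tilde y(s)=\sum_t z^t\Pr\{s_t=s,\ \tau=t\},$$

and $\tilde b=\tilde c/(\tilde c+\tilde y)$. Where $c=0$, set $b=\tilde b=0$ and define $P$ arbitrarily. Elsewhere, $\tilde c\ge c$ and $\tilde y\le ey$, so Bernoulli's inequality gives

$$\tilde b\ \ge\ \frac1{1+ey/c}\ \ge\ (1+y/c)^{-e}=b^e. \tag{1}$$

Let $\tilde D$ be the duration of the Markov option that continues with probability $\tilde b$, and let $\tilde B=\mathrm{diag}(\tilde b)$. Counting arrivals gives $\tilde c+\tilde y=\nu+z\tilde cP$, so $\tilde c=\nu\tilde B+z\tilde cP\tilde B$. Iterating, we find $\tilde c\ge\sum_t z^t\nu\tilde B(P\tilde B)^t$. Summing over states,

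$$\sum_t z^t\Pr\{\tilde D>t\}\le\sum_t z^t\Pr\{\tau>t\}.$$

Therefore $Ez^{\tilde D}\le Ez^\tau\le z^T$, and $\Pr\{\tilde D\ge T+t\}\le z^{-t}$. Taking expectations over the unstopped chain $P$, Jensen's inequality and (1) give

$$\Pr\{D\ge T+t\}=E\prod_{i<T+t}b(s_i)\le\Big(E\prod_{i<T+t}\tilde b(s_i)\Big)^{1/e}\le z^{-t/e}.\qquad\diamond$$

For part 2 we need an environment in which the option times out in states that are much more often seen just after initiation. The Markov version then tends to mistake the end of an execution for the start of one.

Our *tracks example* has a parameter $q\in(0,1)$, positive integer parameters $J,N,L$, and one action in each nonterminal state. For each integer $i$ with $|i|\le L$ there is a track. It consists of entry states $(i,N),\dots,(i,1)$, traversed in that order, followed by a one-way corridor. From the start state the agent moves to $(i,N)$ with probability $\omega_i\propto q^i$. From the last state of track $i$ it *lands* in

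$$(i+j-J,\ j)\quad\text{with probability}\quad(1-q)q^{j-1},$$

for each $j$ for which this state exists. With the remaining probability it lands in a terminal state. The option stops at its first landing.

Let $\alpha=(1-q)q^{J-1}$. At $(i,j)$ we have $c=\omega_i$, and $y$ is either zero or $\omega_{i-j+J}(1-q)q^{j-1}=\alpha\omega_i$. Hence $b\ge1/(1+\alpha)$ in entry states, while $b=1$ in corridors. Call a passage from the last state of one track to the last state of the next track visited a *lap*. When the landing state exists, the Markov version makes a lap from track $i$ to track $i+j-J$ with probability at least

$$(1-q)q^{j-1}(1+\alpha)^{-j}. \tag{2}$$

**Proof of part 2:** Take $J\geq2$, $q=1-1/J$, and $N=L=kJ$. Choose the corridors so that the first landing is always at time $T$. Each lap then takes at least $T-N$ steps.

There are $\binom{kJ-1}{k-1}$ sequences of positive integers $j_1,\dots,j_k$ with sum $kJ$. Each describes $k$ laps that lead from track 0 back to track 0 through existing states. By (2), their total probability is at least

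$$W_k=\binom{kJ-1}{k-1}\big(\alpha(1+\alpha)^{-J}\big)^k.$$

These circuits can be repeated, so $\theta\ge k(T-N)/\log(1/W_k)$. By Stirling's formula, the $k$th root of the binomial coefficient tends to $J^J/(J-1)^{J-1}=1/\alpha$. Thus

$$\lim_{k\to\infty}\frac1k\log\frac1{W_k}=J\log(1+\alpha)\le(1-1/J)^{J-1}.$$

The right side tends to $1/e$. Choose $J$, then $k$, then $T$ sufficiently large. $\diamond$

As an application, consider an agent that evaluates a fixed Markov policy in episodes cut off after $T$ steps, and treats the cutoffs as part of the environment (Pardo et al., 2018). The process it perceives is the Markov version for the chain of consecutive state pairs. By Theorem 2, that process has time constant at most $eT$ in every environment.

## 4. General Termination Conditions

A history-dependent termination condition need not have a deadline. We can still compare $D$ with $\tau$ through their second moments.

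**Theorem 3 (Root-Mean-Square Duration)** *If $o$ has a Markov policy, then*
$$\|D\|_2\le(1+\sqrt2)\,\|\tau\|_2,$$
*and the constant cannot be reduced.*

**Proof:** Assume $\|\tau\|_2<\infty$. Let $h(s)$ be the expected duration of the Markov version from $s$. Where $c(s)>0$, let $Q(s)=1+(Ph)(s)$ be the same expectation given that it does not stop at once. Then $h=bQ\le Q$. Because $D^2=\sum_{t<D}(2(D-t)-1)$, Theorem 1 gives

$$ED^2=\sum_s c(s)(2Q(s)-1)=E\sum_{t<\tau}(2Q(s_t)-1), \tag{3}$$

where the last expectation is over executions of $o$.

Along those executions, $t+h(s_t)$ stopped at $\tau$ is a submartingale. So, given the history up to a decision to continue at time $t$, the expectation of $\tau-t+h(s_\tau)$ is at least $Q(s_t)$. Substituting in (3),

$$ED^2\le E\tau^2+2E\{\tau\,h(s_\tau)\}.$$

Now run the Markov version, revealing its termination decisions and its moves alternately. The conditional expectation of $D$ is a martingale whose last increment is $-h(s_D)$. Martingale increments are orthogonal, so $Eh(s_D)^2\le ED^2$. By equivalence, $s_D$ has the same distribution as $s_\tau$. The Cauchy–Schwarz inequality now gives $\|D\|_2^2\le\|\tau\|_2^2+2\|\tau\|_2\|D\|_2$, which is the stated bound.

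For sharpness, use the tracks example with $q=2^{-1/J}$, and give corridor $i$ exactly $\ell_i=\lceil\ell q^{-i/2}\rceil$ states. Let $H_i$ be the expected number of steps that the Markov version takes after leaving that corridor. Keeping only the corridor states in (3),

$$ED^2\ge\sum_i\omega_i(\ell_i^2+2\ell_iH_i).$$

Define

$$\sigma=\sum_{j=1}^N(1-q)q^{j-1}(1+\alpha)^{-j}q^{-(j-J)/2}.$$

Counting the corridors traversed in the next $r$ laps, (2) gives $H_i\ge\ell q^{-i/2}(\sigma+\dots+\sigma^r)$ whenever $|i|\le L-r(N+J)$.

As $\ell\to\infty$, we have $E\tau^2\sim\sum_i\omega_i\ell_i^2$, and the terms of this sum are asymptotically equal. Letting $L\to\infty$ and then $r\to\infty$ shows that the supremum of $ED^2/E\tau^2$ is at least $1+2\sum_{r\ge1}\sigma^r$. Finally, as $N\to\infty$,

$$\sigma\to\frac{(1-q)q^{(J-1)/2}}{1+\alpha-\sqrt q}.$$

As $J\to\infty$, both $\alpha$ and $1-\sqrt q$ are asymptotic to $(1-q)/2$, so this expression tends to $1/\sqrt2$. The supremum is therefore at least $3+2\sqrt2=(1+\sqrt2)^2$. $\diamond$

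Equivalent termination conditions share one Markov version. Theorem 3 therefore says that the local rule, which needs no memory, is within a factor $1+\sqrt2$ of the best equivalent stopping rule in root-mean-square duration.

## 5. Overrides

We now let history influence the actions. To measure how much it does so, fix a Markov option, called the *base*, which need not terminate. At each time, $o$ first uses its history to choose whether to *defer* or to *override*. If it defers, its decision is drawn afresh from the base. If it overrides, it may make any decision. We say that $o$ *has at most $m$ overrides* if it can be run in this way with at most $m$ overrides in every execution. Throughout, $m\ge1$.

A timeout is one override. A Markov policy over Markov options that is interrupted at most $m$ times per episode, by timeouts or other history-dependent events, has at most $m$ overrides once the option in force is included in the state. Its Markov version is the same policy over options, with altered Markov termination conditions.

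The price of forgetting turns out to be linear in the number of overrides. Let

$$C_m=(3+2\sqrt2)\,m+35.$$

**Theorem 4 (Overrides)**

1. *If $o$ has at most $m$ overrides and $\tau<T$, then for every integer $t\ge0$,*
$$\Pr\{D\ge T+t\}\le\sqrt2\,\exp\left(-\frac{t}{C_mT}\right).$$
2. *For every $m\ge4$ and all sufficiently large $T$, there is such an option with $\theta\ge(3+2\sqrt2)(m-3)T$.*

For part 1 we again reweight the visits of $o$. The weight rises slowly with time, which makes $K$ a contraction. It also jumps at each override, by just enough to pay for averaging that decision with the others made in the same state. We state the result without assuming a deadline, for use in the next section. Let $n_T(s)$ be the expected number of visits of $o$ to $s$ at times $t<T$.

**Lemma (Contraction)** *If $o$ has at most $m$ overrides, then for every integer $T\ge1$ there is a measure $w$ with $n\le w\le2n$ such that, for every function $f$,*

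$$\sum_s w(s)\,(Kf)(s)^2\le\sum_s\left(1-\frac{2}{C_mT}\,\frac{n_T(s)}{n(s)}\right)w(s)f(s)^2. \tag{4}$$

**Proof:** Let $a=2(\sqrt2-1)$ and $G(z)=\max\{\tfrac12,\,z^2,\,(1-z)^2\}$. Since $\int_0^1dz/G(z)=2a$, the solution of $Z'=G(Z)$ with $Z(0)=0$ maps $[0,2a]$ onto $[0,1]$. Because $G$ is 2-Lipschitz there, $Z'(v+v')\ge e^{-2v'}Z'(v)$ for $v'\geq 0$. Hence

$$Z(v+a/m)-Z(v)\ge\kappa\,G(Z(v)),\qquad\text{where }\kappa=(a/m)e^{-2a/m}.$$

Set $\eta=\kappa/(1+\kappa)$. Let $M_t$ be the number of overrides strictly before time $t$, and define

$$\phi_t=1+\eta\,Z\!\left(\frac{a\min(t+1,T)}{T}+\frac{aM_t}{m}\right).$$

Define $\phi_t^+$ by the same formula with $M_{t+1}$ in place of $M_t$, and put $\phi^+_{-1}=1$. All these weights lie in $[1,1+\eta]$. Since $Z'\geq 1/2$,

$$\phi_t-\phi_{t-1}^+\ge\frac{\eta a}{2T}\,\mathbf 1\{t<T\}. \tag{5}$$

At an override, write $\phi_t=1+\eta z$. For every $\bar\phi\in[1,1+\eta]$,

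$$\phi_t^+-\phi_t\ge\frac{\eta^2G(z)}{1-\eta}\ge\frac{(\bar\phi-\phi_t)^2}{2\bar\phi-\phi_t}.$$

This rearranges to

$$\phi_t/\bar\phi+\bar\phi/\phi_t^+\le2. \tag{6}$$

Let $w(s)=E\sum_{t\le\tau}\phi_t\mathbf 1\{s_t=s\}$. Fix $s$, and write $\langle X\rangle=E\sum_{t\le\tau}X_t\mathbf 1\{s_t=s\}/n(s)$ for an average over visits to $s$. Let $F_t$ be $f(s_{t+1})$ if $o$ continues and 0 if it stops. Then $\langle F\rangle=(Kf)(s)$.

Let $\bar\phi$ be the average of $\phi$ over the deferring visits to $s$, or 1 if there are none. Set $(\xi,\xi^+)=(\bar\phi,\bar\phi)$ at deferring visits and $(\xi,\xi^+)=(\phi,\phi^+)$ at overriding visits. Among deferring visits, $\phi^+=\phi$ and $F$ is independent of $\phi$. Thus

$$\langle\xi\rangle=w(s)/n(s),\qquad\langle\xi^+F^2\rangle=\langle\phi^+F^2\rangle.$$

By (6) and the inequality of arithmetic and geometric means,

$$\langle\xi\rangle\langle1/\xi^+\rangle\le\tfrac14\big\langle\xi/\bar\phi+\bar\phi/\xi^+\big\rangle^2\le1.$$

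The Cauchy–Schwarz inequality then gives $\langle\xi\rangle\langle F\rangle^2\le\langle\phi^+F^2\rangle$. Multiplying by $n(s)$, summing, and using (5),

$$\sum_sw\,(Kf)^2\le E\sum_{t=1}^{\tau}\phi_{t-1}^+f(s_t)^2\le\sum_s\Big(w-\frac{\eta a}{2T}n_T\Big)f^2.$$

Since $w\le(1+\eta)n$, this implies (4) provided $4(1+\eta)/(a\eta)\le C_m$. Indeed,

$$\frac{4(1+\eta)}{a\eta}=(3+2\sqrt2)\,m\,e^{2a/m}+\frac8a\le(3+2\sqrt2)(m+e^{2a}-1)+\frac8a\le C_m.\qquad\diamond$$

**Proof of part 1:** Here $n_T=n$, so $K$ has norm at most $e^{-1/(C_mT)}$ on $L^2(w)$. Also $\sum_sn(s)\le T$. Therefore

$$T\Pr\{D\ge T+t\}\le\sum_{i\ge t}\Pr\{D\ge i\}=nK^t\mathbf 1\le\Big(\sum_s\frac{n^2}{w}\Big)^{1/2}\Big(\sum_sw\Big)^{1/2}e^{-t/(C_mT)}.$$

The product of the two square roots is at most $\sqrt2\,T$. $\diamond$

The lower bound uses an *escalators example*, with an ascending lane $u_0,\dots,u_L$ and a descending lane $v_0,\dots,v_L$. The base starts at $u_0$. For $i<L$, its action in $u_i$ leads to $u_{i+1}$ with probability $q$ and otherwise to $v_i$. It moves from $u_L$ to $v_L$ and from $v_i$ to $v_{i-1}$, and it stops at $v_0$. Other actions let the agent hop between states of a lane, cross from $u_i$ to $v_i$, or enter a one-way corridor of $\ell$ steps from $v_i$ to $u_i$.

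**Proof of part 2:** Let $k=\lfloor(m-2)/2\rfloor$ and $q=2^{-1/N}$. Choose integers $0=\delta_0<\dots<\delta_k=N$ so that $g_j=q^{-\delta_j/2}$ tends to $1+j(\sqrt2-1)/k$ as $N\to\infty$. Note that $g_0^2=1$ and $g_k^2=2$.

The option $o$ defers until it first reaches the descending lane, say at $v_i$. If $i\le L-N$, it then makes the following circuit:

- hop to $v_{i+\delta_1},\dots,v_{i+\delta_k}$;
- take the corridor to $u_{i+\delta_k}$;
- hop to $u_{i+\delta_{k-1}},\dots,u_i$;
- cross to $v_i$.

At all other times it defers. It has at most $2k+2\le m$ overrides, and $\tau<T$ if we take $\ell=T-2L-m-1$.

For levels in the window $N\le i\le L-N$, the expected numbers of moves, divided by $q^i$, are as follows.

| Move | From $u_i$ | From $v_i$ |
|---|---|---|
| One step along the lane | $q$ (up) | $1$ (down) |
| Hop of length $\delta_j-\delta_{j-1}$, for $j=1,\dots,k$ | $(1-q)g_j^2$ (down) | $(1-q)g_{j-1}^2$ (up) |
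| Change of lane | $2(1-q)$ | $2(1-q)$ |

Both columns sum to $\Gamma=2-q+(1-q)\sum_{j=1}^kg_j^2$. Dividing by $\Gamma$ gives the transition probabilities of the Markov version.

Multiply the probability of each move from level $i$ to level $i'$ by $q^{-(i'-i)/2}$. This is a similarity transformation. In both lanes, a single step now has weight $\sqrt q/\Gamma$ and the $j$th hop has weight $(1-q)g_jg_{j-1}/\Gamma$. So if $A$ is the resulting matrix of the ascending lane within the window, the matrix of the descending lane is $A^\top$. A change of lane has weight $\sigma=2(1-q)/\Gamma$.

Let a lap consist of a stay in the ascending lane, a stay in the descending lane, and a corridor, all within the window. The matrix of lap probabilities is similar to

$$\sigma^2(I-A)^{-1}(I-A^\top)^{-1}.$$

This matrix is symmetric, and in Euclidean norms its spectral radius is

$$\Lambda=\sigma^2\|(I-A)^{-1}\|^2\ge\sigma^2\,\frac{\|\mathbf 1\|^2}{\|(I-A)\mathbf 1\|^2}.$$

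Let $V=\sum_j(g_j-g_{j-1})^2$, so that $\sum_jg_j(g_j-g_{j-1})=(1+V)/2$. The entries of $(I-A)\mathbf 1$ lie in $[0,1]$, and all but at most $N+1$ of them equal

$$\frac{2-q-\sqrt q+(1-q)(1+V)/2}{\Gamma}=\frac\sigma2\left(\frac32+\frac1{1+\sqrt q}+\frac V2\right).$$

Let $L\to\infty$ and then $N\to\infty$. Then $V$ tends to $V_*=(\sqrt2-1)^2/k$, and our lower bound on $\Lambda$ tends to $(1+V_*/4)^{-2}>e^{-V_*/2}$. Fix $N$ and $L$ with $\Lambda>e^{-V_*/2}$.

The Markov version can reach every state of the window, and each lap takes at least $\ell$ steps. Hence $\theta\ge\ell/\log(1/\Lambda)$. Since $\ell/T\to1$, for all large $T$ we have

$$\theta\ge\frac{2T}{V_*}=2k(3+2\sqrt2)T\ge(3+2\sqrt2)(m-3)T.\qquad\diamond$$

## 6. Options Without Deadlines

If there is no deadline, the contraction lemma still controls the states that are mostly visited early. The other states are rarely visited by $o$, and so they are rarely visited by its Markov version. Combining these two facts, in the manner of the distribution-function inequalities of Burkholder (1973), bounds every moment.

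**Theorem 5 (Moments)** *There is a universal constant $C$ such that, if $o$ has at most $m$ overrides, then for every real $p\ge1$,*

$$\|D+1\|_p\le C\,p\,m^{1-1/p}\,\|\tau+1\|_p.$$

*For every $p$ and $m$ this is best possible up to the value of $C$.*

**Proof:** The case $p=1$ follows from Theorem 1, so let $p>1$. Define $R(v)=E(D+1-v)_+$ and $\psi(v)=E(\tau+1-v)_+$. For integers $t,T\ge1$, we have $R(t)=nK^t\mathbf 1$ and $\psi(T)=\sum_s(n-n_T)$.

Call $s$ *early* if $n_T(s)\ge n(s)/2$, and *late* otherwise. The late states have total $n$-measure at most $2\psi(T)$. Let $\tilde K$ be $K$ with the columns of early states multiplied by $e^{1/(2C_mT)}$. By (4), $\tilde K$ has norm at most 1 on $L^2(w)$.

Write $R(3t)=\zeta K^tf$, where $\zeta=nK^t\le n$ and $f=K^t\mathbf 1\le1$. Expand the middle factor as a sum over paths of $t$ steps. Paths on which at least half the steps enter early states contribute at most

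$$e^{-t/(4C_mT)}\,\zeta\tilde K^tf\le e^{-t/(4C_mT)}\Big(\sum_s\frac{\zeta^2}{w}\Big)^{1/2}\Big(\sum_swf^2\Big)^{1/2}\le\sqrt2\,e^{-t/(4C_mT)}R(t).$$

The remaining paths contribute at most $(2/t)\sum_{i=1}^t\zeta K^i\mathbf 1_{\rm late}\le4\psi(T)$, because $\zeta K^i\le n$. Thus

$$R(3t)\le\sqrt2\,e^{-t/(4C_mT)}R(t)+4\psi(T).$$

Let $B=12pC_m$. For real $v\ge B/2$, take $t=\lceil v\rceil\le4v/3$ and $T=\lceil v/B\rceil\le2v/B$. Since $e^{3/2}>4$, we obtain

$$R(4v)\le2\cdot4^{-p}R(v)+4\psi(v/B). \tag{7}$$

This also holds for $0<v<B/2$, where $R(4v)\le E(\tau+1)\le2\psi(v/B)$.

Multiply (7) by $p(p-1)v^{p-2}$ and integrate over $v>0$:

$$4^{1-p}E(D+1)^p\le\tfrac12\,4^{1-p}E(D+1)^p+4B^{p-1}E(\tau+1)^p.$$

All moments of $D$ are finite because $\rho(K)<1$. Hence $E(D+1)^p\le8(4B)^{p-1}E(\tau+1)^p$, which proves the bound.

For sharpness when $m=1$, take a timeout in a single state, for which $D$ is geometric. When $m\ge2$, take a line of states $0,\dots,m+1$ with terminal ends. The option starts at 1 or at $m$, with equal probability, and walks to the far end, so $\tau=m$. Its Markov version is simple random walk. The eigenfunction $\sin(\pi i/(m+1))$ gives

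$$\Pr\{D>t\}\ge\sin\frac{\pi}{m+1}\,\cos^t\frac{\pi}{m+1}\ge\frac1m\,e^{-C't/m^2}$$

for a universal constant $C'$. Integrating shows that $\|D\|_p$ is at least a universal multiple of $p\,m^{2-1/p}$. $\diamond$

## 7. Composition

In the last example the option overrides at every step, and forgetting squares its time scale. Composition offers a remedy. A sequence of two Markov options remembers only which of the two is running, and that is enough.

**Theorem 6 (Two Markov Options)** *Let $o$ be any option with $\tau<T$. There are Markov options $o_1$ and $o_2$ whose composition is equivalent to $o$, and whose durations within the composition satisfy $\Pr\{D_i\ge t\}\le(1-1/T)^t$ for $i=1,2$ and all integers $t\geq 0$.*

**Proof:** Draw $U$ uniformly from $\{0,\dots,T-1\}$, independently of $o$, and cut the execution at time $\min(U,\tau)$. Let $\nu_2$ be the distribution of the state at the cut. Let $o_1$ and $o_2$ be the Markov versions of the two pieces, started from $\nu$ and $\nu_2$. For the second piece, the history before the cut counts as private randomness. By Theorem 1, $o_1$ ends with distribution $\nu_2$, and the composition is equivalent to $o$.

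On any visit in the first piece, the cut occurs with conditional probability at least $1/T$. So $o_1$ stops with probability at least $1/T$ in every state it visits, which bounds $D_1$.

Given an execution of $o$, each time $t\le\tau$ is the cut with probability at least $1/T$. Writing $n_2$ and $K_2$ for the visits and transition matrix of $o_2$, we get $\nu_2\ge n/T\ge n_2/T$. Therefore $n_2K_2=n_2-\nu_2\le(1-1/T)n_2$. If $\beta_2$ is the vector of stopping probabilities of $o_2$, then

$$\Pr\{D_2\ge t\}=\sum_{i\ge t}\nu_2K_2^i\beta_2=n_2K_2^t\beta_2\le(1-1/T)^t\,n_2\beta_2=(1-1/T)^t.\qquad\diamond$$

## 8. Conclusion

A Markov option cannot time out, but it can reproduce the model of a timeout exactly while overrunning it with time constant at most $eT$. More generally, the time lost by forgetting is governed by how often history is used. The size of the environment and the complexity of the rule that consults the history play no part.

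Some limitations remain. The Markov version depends on the starting distribution, so preserving an option's model throughout its input set may require a different version for each starting state. Our worst-case environments are specially constructed, and familiar ones such as gridworld rooms may admit smaller constants. We have also left open the additive term in Theorem 4, and the exact analogue of $1+\sqrt2$ for moments above the second.
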